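# Confidence regions of stochastic variational inequalities: a scalar proof of the error bound approach

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Liu and Zhang built three confidence regions for the solutions of a stochastic variational inequality from a normal map error bound and a second, independent sample. Their proofs control a random vector by the multivariate central limit theorem, Owen's empirical likelihood theorem and a martingale large deviation lemma. We show that it suffices to bound one scalar sample mean from one side. This gives short proofs of all three coverage theorems, in which the only limit theorems needed are the scalar central limit theorem and the law of large numbers. For the same regions, the guarantees also improve. Under second-moment conditions, the asymptotic level $1-\alpha$ becomes $1-\alpha/2$. Under a sub-Gaussian condition on the coordinates, the finite-sample level becomes $1-e^{-\lambda^2/2}$, where $\lambda$ is the radius parameter, in every dimension.

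**KEYWORDS** Stochastic variational inequalities; error bounds; confidence regions; empirical likelihood; sub-Gaussian variables

**MATHEMATICS SUBJECT CLASSIFICATIONS** 90C33; 90C15

## 1. Introduction

Let $\mathcal C\subseteq\mathbb R^n$ be closed and convex, let $\xi$ be a random vector, and put $f(x):=\mathbb E[F(x,\xi)]$. The stochastic variational inequality problem (SVIP) asks for $x\in\mathcal C$ with

$$(y-x)^Tf(x)\ge0\quad\forall\,y\in\mathcal C. \tag{1}$$

As usual, $f$ is continuous and the solution set $S$ is nonempty. In particular, $S$ is closed. Given an independent and identically distributed (iid) sample $\xi_1,\dots,\xi_N$, the sample average approximation (SAA) method computes $x_N\in\mathcal C$ with

$$(y-x_N)^Tf_N(x_N)\ge0\quad\forall\,y\in\mathcal C,\qquad f_N(x):=\frac1N\sum_{j=1}^NF(x,\xi_j). \tag{2}$$

The convergence of SAA solutions is studied by King and Rockafellar [1] and Gürkan et al. [2]. Lu and Budhiraja [3] and Lamm et al. [4] obtain confidence regions and intervals from the limit law of a locally unique solution. Yan and Liu [5] obtain such regions for stochastic approximation.

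The *error bound approach* of Liu and Zhang [6] needs no uniqueness. It draws a second iid sample $\xi'_1,\dots,\xi'_M$, independent of the first, forms $f'_M(x):=M^{-1}\sum_jF(x,\xi'_j)$, and reports the ball

$$\mathcal B(\delta):=\Big\{x:\|x-x_N\|\le c\big(\delta+\|f'_M(x_N)-f_N(x_N)\|\big)\Big\}, \tag{3}$$

where $c$ is an error bound modulus. The main result of [6], summarized in its diagram (9), is that this ball meets $S$ with a prescribed probability for three choices of $\delta$ [6, Theorems 3.2, 3.4 and 3.5].

The proofs in [6], which are the only ones we know, all bound the norm of $f(x_N)-f'_M(x_N)$. They use, respectively, the multivariate central limit theorem (CLT), Owen's empirical likelihood theorem [7], and a large deviation lemma of Guigues et al. [8] applied to every coordinate. We never estimate that norm, and proceed as follows.

**Step 1.** The error bound controls $\operatorname{dist}(x_N,S)$ by the length of $f(x_N)-f_N(x_N)$.

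**Step 2.** The direction of this vector is unknown, but it does not depend on the second sample. Projecting onto it shows that $\mathcal B(\delta)$ meets $S$ whenever one centred scalar sample mean $\bar X$ is at most $\delta$.

**Step 3.** We bound $\operatorname{Prob}\{\bar X\le\delta\}$ directly for each choice of $\delta$:

$$\operatorname{Prob}\{\mathcal B(\delta)\cap S\ne\emptyset\}\ \ge\ \operatorname{Prob}\{\bar X\le\delta\}\quad\begin{cases}\text{CLT region:}&\text{scalar CLT},\\ \text{likelihood region:}&\text{one weight vector and the scalar CLT},\\ \text{non-asymptotic region:}&1+y\le e^y\text{ and Markov's inequality}.\end{cases}$$

Owen's theorem, the large deviation lemma and the recombination of coordinates all drop out, and no result of [6] is used. We do not treat the component-wise corollaries or the one-sample variant in [6].

The regions and Step 1 are due to Liu and Zhang. Step 2 linearizes a convex function at an unknown but fixed point, which is a familiar device. Guigues et al. [8] use it to obtain nearly dimension-free bounds on optimal values, and one-sided validation with a fresh sample appears in Mak et al. [9]. Our contribution is its application to (3), together with the short proof of Lemma 3.1. Earlier work related to Step 3 is credited where it is used.

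Section 2 carries out Step 1, and Section 3 carries out Steps 2 and 3. Section 4 gives an example on sharpness.

## 2. Preliminaries

Throughout, the first sample is held fixed, so that $x_N$ and $f_N$ are deterministic. Probabilities refer to the second sample (see Note 1). Norms are Euclidean, $\Phi$ is the standard normal distribution function, and $\chi^2_{1-\alpha}(k)$ is the $1-\alpha$ quantile of the chi-square law with $k$ degrees of freedom. This quantile increases with $k$, so

$$\Phi\Big(\sqrt{\chi^2_{1-\alpha}(k)}\Big)\ge\Phi\Big(\sqrt{\chi^2_{1-\alpha}(1)}\Big)=1-\frac\alpha2,\qquad k\ge1. \tag{4}$$

### 2.1. Normal map

Let $\Pi_{\mathcal C}$ be the projection onto $\mathcal C$. Robinson's normal map [10] is

$$F^{\rm nor}_{\mathcal C}(z):=f(\Pi_{\mathcal C}(z))+z-\Pi_{\mathcal C}(z).$$

Put $z_N:=x_N-f_N(x_N)$. Then (2) says that $(y-x_N)^T(z_N-x_N)\le0$ for all $y\in\mathcal C$. Hence

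$$\Pi_{\mathcal C}(z_N)=x_N,\qquad F^{\rm nor}_{\mathcal C}(z_N)=f(x_N)-f_N(x_N). \tag{5}$$

### 2.2. Error bound condition

**Assumption 2.1:** There are $c>0$ and a set $U\subseteq\mathbb R^n$, containing $z_N$ for the values of $N$ considered, such that

$$\operatorname{dist}(\Pi_{\mathcal C}(z),S)\le c\,\|F^{\rm nor}_{\mathcal C}(z)\|\quad\forall\,z\in U.$$

The global error bound is the case $U=\mathbb R^n$. For a local error bound at a solution $x^*$, the set $U$ is a neighbourhood of $x^*-f(x^*)$. It contains $z_N$ for large $N$ when $x_N\to x^*$ and $f_N\to f$ uniformly near $x^*$, as in [6]. Note 2 compares this formulation with the one printed there.

Taking $z=z_N$ and using (5) gives

$$\operatorname{dist}(x_N,S)\le c\,\|f(x_N)-f_N(x_N)\|. \tag{6}$$

This is our only use of Assumption 2.1, so the results below hold under any condition that yields (6).

## 3. Scalar error bound approach

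Choose a unit vector $u_N$, depending only on the first sample, such that

$$u_N^T\big(f(x_N)-f_N(x_N)\big)=\|f(x_N)-f_N(x_N)\|.$$

It is used only in the proofs and need not be computed. Define

$$X_j:=u_N^T\big(f(x_N)-F(x_N,\xi'_j)\big),\qquad\bar X:=\frac1M\sum_{j=1}^MX_j.$$

The $X_j$ are iid real random variables with mean zero.

**Theorem 3.1:** *Under Assumption 2.1, the ball $\mathcal B(\delta)$ contains a solution of (1) whenever $\bar X\le\delta$. Here $\delta$ may depend on both samples.*

**Proof:** By the choice of $u_N$ and the Cauchy–Schwarz inequality,

$$\|f(x_N)-f_N(x_N)\|=\bar X+u_N^T\big(f'_M(x_N)-f_N(x_N)\big)\le\delta+\|f'_M(x_N)-f_N(x_N)\|.$$

By (6), a point of $S$ nearest to $x_N$ lies in $\mathcal B(\delta)$. ∎

### 3.1. Asymptotic confidence regions: scalar central limit theorem

**Theorem 3.2:** *Suppose that* (a) *Assumption 2.1 holds,* (b) *$F(x^*,\xi)$ has a finite covariance matrix $\Sigma$ with largest eigenvalue $s^2$, where $s>0$, and* (c) *$\mathbb E\|F(x_N,\xi)-F(x^*,\xi)\|^2\to0$. Then, for every $q>0$,*

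$$\liminf_{N,M\to\infty}\operatorname{Prob}\big\{\mathcal B(qs/\sqrt M)\cap S\ne\emptyset\big\}\ge\Phi(q).$$

**Proof:** Take a sequence of pairs $(N,M)$ that realizes the lower limit, and pass to a subsequence on which $u_N$ converges to a unit vector $u$. Put $Y_j:=u^T(f(x^*)-F(x^*,\xi'_j))$, with sample mean $\bar Y$. The differences $X_j-Y_j$ are iid and centred, so (b) and (c) give

$$\mathbb E\big[M(\bar X-\bar Y)^2\big]=\mathbb E\big[(X_1-Y_1)^2\big]\to0.$$

By the scalar CLT for the $Y_j$, the variable $\sqrt M\,\bar X$ therefore converges in law to a centred normal variable with variance $u^T\Sigma u\le s^2$. This law has no atom at $qs$ and gives mass at least $\Phi(q)$ to $(-\infty,qs]$. Apply Theorem 3.1. ∎

In [6, Theorem 3.2], $x^*$ is a limit point of $\{x_N\}$ and $\Sigma$ is positive definite. The proof there lets both sample sizes grow, with $x_N\to x^*$, and uses the Lipschitz continuity of $F(\cdot,\xi)$. The Lipschitz modulus is square integrable [6, Assumption 2.1], so (c) holds along the convergent subsequence. The region in that theorem is (3) with

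$$\delta=\frac1{\sqrt M}\sup\big\{\|z\|:z^T\Sigma^{-1}z\le\chi^2_{1-\alpha}(n)\big\}=\frac{s}{\sqrt M}\sqrt{\chi^2_{1-\alpha}(n)}.$$

By (4), its asymptotic level is at least $1-\alpha/2$. This proves [6, Theorem 3.2], which asserts level $1-\alpha$.

### 3.2. Asymptotic confidence regions: empirical likelihood

Fix $N$. For $\rho>0$, let

$$d_M(\rho):=\max\Big\{\Big\|\sum_{j=1}^Mp_jF(x_N,\xi'_j)-f'_M(x_N)\Big\|:\ p_j>0,\ \sum_jp_j=1,\ -2\sum_j\ln(Mp_j)\le\rho\Big\}. \tag{7}$$

Coverage requires only a lower bound on this maximum, so one feasible point is enough.

**Theorem 3.3:** *Suppose that Assumption 2.1 holds and that $F(x_N,\xi)$ has finite covariance. Then*

$$\liminf_{M\to\infty}\operatorname{Prob}\big\{\mathcal B(d_M(\rho))\cap S\ne\emptyset\big\}\ge\Phi(\sqrt\rho).$$

**Proof:** Let $v^2:=\mathbb E[X_1^2]$. If $v=0$, then $\bar X=0\le d_M(\rho)$ almost surely, and Theorem 3.1 applies. Otherwise $v_M^2:=M^{-1}\sum_j(X_j-\bar X)^2\to v^2>0$ almost surely. When $v_M>0$, put

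$$h_j:=\sqrt{\frac\rho M}\,\frac{X_j-\bar X}{v_M},\qquad\theta:=\frac1{1+\max_j|h_j|},\qquad p_j:=\frac{1+\theta h_j}M.$$

Then $\sum_jh_j=0$, $\sum_jh_j^2=\rho$ and $1+\theta h_j\ge\theta$. The second derivative of $\ln$ is at least $-\theta^{-2}$ on $[\theta,\infty)$, so Taylor's formula gives $\ln(1+\theta h_j)\ge\theta h_j-h_j^2/2$. Summing over $j$ shows that $p$ is feasible in (7). Projecting the vector in (7) onto $-u_N$ gives

$$d_M(\rho)\ge\sum_jp_jX_j-\bar X=\theta v_M\sqrt{\rho/M}.$$

The strong law for the $X_j^2$ implies $X_M^2/M\to0$, and hence $\max_{j\le M}X_j^2/M\to0$, almost surely. Thus $\theta\to1$ and $\theta v_M\to v$. By the scalar CLT and Slutsky's lemma,

$$\operatorname{Prob}\{\bar X\le d_M(\rho)\}\ge\operatorname{Prob}\big\{v_M>0,\ \sqrt M\,\bar X\le\theta v_M\sqrt\rho\big\}\to\Phi(\sqrt\rho).$$

Apply Theorem 3.1. ∎

In [6, Theorem 3.4], $\rho=\chi^2_{1-\alpha}(\gamma_N)$, where $\gamma_N\ge1$ is the rank of the covariance of $F(x_N,\xi)$. The divergence constraint there is the one in (7) without the factor 2, which can only enlarge the region. By (4), the asymptotic level is at least $1-\alpha/2$ under either normalization, and this proves that theorem. It also shows that the rank need not be known, since $\rho=\chi^2_{1-\alpha}(1)$ always suffices.

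Weights that are affine in the observations are standard in variance expansions of divergence-constrained problems; see Duchi et al. [11].

### 3.3. Non-asymptotic confidence regions

**Lemma 3.1:** *If $\mathbb E[X]=0$ and $\mathbb E[e^{X^2}]\le e$, then $\mathbb E[e^{tX}]\le e^{t^2/2}$ for all $t\ge0$.*

**Proof:** Since $tX\le X^2+t^2/4$, the function $m(t):=\mathbb E[e^{tX}]$ is finite on $\mathbb R$ and may be differentiated under the expectation. Using $1+y\le e^y$, first with $y=X^2-1-tX$ and then with $y=tX$, we get

$$\big(m'(t)-t\,m(t)\big)'=\mathbb E\big[(X^2-1-tX)e^{tX}\big]\le\mathbb E\big[e^{X^2-1}\big]-\mathbb E\big[e^{tX}\big]\le1-1=0.$$

As $m'(0)=0$, it follows that $(\ln m)'(t)\le t$ for $t\ge0$. Integrate, using $m(0)=1$. ∎

The inequality itself is known. It follows from the sharp comparison of Leskelä and Zhukov [12, Theorem 1.1], whose proof reduces to two-point laws through extreme points and Lagrange multipliers. The usual elementary argument splits the range of $t$ in two and gives a larger constant; see Juditsky and Nemirovski [13]. Integrating a differential inequality for $m$ is in the spirit of Herbst's argument [14].

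**Theorem 3.4:** *Suppose that Assumption 2.1 holds and that the coordinates of $D:=F(x_N,\xi)-f(x_N)$ satisfy*

$$\mathbb E\big[e^{D_i^2/\sigma_i^2}\big]\le e,\qquad i=1,\dots,n, \tag{8}$$

*for positive constants $\sigma_i$. Put $\sigma:=\sqrt{\sigma_1^2+\dots+\sigma_n^2}$. Then, for all $M\ge1$ and $\lambda>0$,*

$$\operatorname{Prob}\big\{\mathcal B(\lambda\sigma/\sqrt M)\cap S\ne\emptyset\big\}\ge1-e^{-\lambda^2/2}.$$

**Proof:** By the Cauchy–Schwarz inequality and the convexity of the exponential,

$$\mathbb E\big[e^{X_1^2/\sigma^2}\big]\le\mathbb E\big[e^{\|D\|^2/\sigma^2}\big]\le\sum_{i=1}^n\frac{\sigma_i^2}{\sigma^2}\,\mathbb E\big[e^{D_i^2/\sigma_i^2}\big]\le e.$$

Markov's inequality and Lemma 3.1, applied to $X_1/\sigma$ with $t=\lambda/\sqrt M$, give

$$\operatorname{Prob}\big\{\bar X>\lambda\sigma/\sqrt M\big\}\le e^{-\lambda^2}\big(\mathbb E[e^{tX_1/\sigma}]\big)^M\le e^{-\lambda^2/2}.$$

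Apply Theorem 3.1. ∎

Condition (8) is condition (c) of [6, Theorem 3.5], with a misprint corrected (Note 3). For the same region, that theorem asserts the level $(1-2e^{-\lambda^2/(4\tau^*)})^n$, where $\tau^*=0.557409\ldots$ and the base is understood to be nonnegative. Since $4\tau^*>2$,

$$1-e^{-\lambda^2/2}\ \ge\ 1-2e^{-\lambda^2/(4\tau^*)}\ \ge\ \big(1-2e^{-\lambda^2/(4\tau^*)}\big)^n,$$

so [6, Theorem 3.5] follows.

This argument also settles two points left open by the coordinatewise proof. The coordinates of $D$ may be dependent, so their coverage probabilities cannot simply be multiplied. Also, the lemma quoted in [6] supplies the exponent $\lambda^2/(4\tau^*)$ only for $\lambda\le2\sqrt{\tau^*M}$.

## 4. An example

**Example 4.1:** Let $\mathcal C=\mathbb R$ and $F(x,\xi)=x-\kappa\xi$, where $\kappa>0$ and $\xi=\pm1$ with equal probabilities. Then $f(x)=x$, $S=\{0\}$, and the global error bound holds with $c=1$. We may take $s=\sigma=\kappa$.

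For odd $N$ we have $x_N\ne0$ and $f_N(x_N)=0$, and the $X_j/\kappa$ are independent random signs. The ball (3) has radius $\delta+\big||x_N|-\bar X\big|$. It therefore misses the solution exactly when $\delta<\bar X<2|x_N|-\delta$. Consequently, for each odd $N$ and each $q>0$,

$$\lim_{M\to\infty}\operatorname{Prob}\big\{0\in\mathcal B(q\kappa/\sqrt M)\big\}=\Phi(q). \tag{9}$$

Thus the level in Theorem 3.2 cannot be raised. Since $\ln(1-\Phi(\lambda))\sim-\lambda^2/2$ as $\lambda\to\infty$, the constant $1/2$ in the exponent of Theorem 3.4 cannot be raised either.

## 5. Summary

Under a normal map error bound, each of the three regions of Liu and Zhang contains a solution as soon as one scalar sample mean lies below a threshold. With the stated second-moment conditions, the two asymptotic theorems then follow from the scalar CLT and one explicit weight vector. With the sub-Gaussian condition (8), the non-asymptotic theorem follows from a one-line differential inequality. In each case the level obtained is at least the one originally asserted.

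## Notes

1. If the hypotheses hold for almost every first sample, with measurable choices, the bounds also hold unconditionally. One integrates over the first sample, using Fatou's lemma for the asymptotic statements.
2. Condition (12) of [6] has $\operatorname{dist}(z,S)$ on the left. It implies ours on the same set, because $\Pi_{\mathcal C}$ is nonexpansive and fixes $S$. A local bound must be centred at the zero $x^*-f(x^*)$ of the normal map. Indeed, if $f(x^*)\ne0$, then for every $c>0$ the inequality holds near $x^*$ itself and carries no information.
3. The square on $D_i$ is missing in the printed condition (c) of [6, Theorem 3.5], although it is present in the lemma to which that condition is applied. It is needed. In Example 4.1, the unsquared condition holds with $\sigma_1=\sqrt\kappa$. By (9), the coverage would then tend to $\Phi(\lambda/\sqrt\kappa)$, which is close to $1/2$ for large $\kappa$.
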